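# How Private Is DP-SGD with Fixed-Size Batches? The Exact Privacy Curve under Record Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy of noisy gradient descent can be computed to any precision when batches are Poisson sampled and neighbouring datasets differ by the addition of a record. Tight accounting has remained open when batches have a fixed size and neighbours differ by the *replacement* of a record. We solve this problem for adaptively chosen clipped sums with Gaussian noise. For every sampling rate, noise level and number of steps, we prove: (i) the exact $(\varepsilon,\delta)$ curve is given by a scalar recursion over triangles inscribed in a circle, and can be approximated with certified error in polynomial time; (ii) the worst-case twice-integrated curve is exactly that of Poisson sampling at half the noise, so $\delta$ is at most $e^2/2$ times the log-concave envelope of the Poisson curve; and (iii) the Poisson curve itself strictly understates $\delta$ at every $\varepsilon$ once there are two steps. We also find the exact central limit. Its Gaussian privacy parameter is smaller than the best one obtainable by composing a dominating pair, by a factor approaching $\sqrt2$ at low noise.

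**Index Terms:** Differential privacy, DP-SGD, sampling without replacement, adaptive composition, Gaussian mixtures, stochastic orders.

## I. Introduction

Suppose an engineer must certify a model trained by differentially private stochastic gradient descent (DP-SGD) [1]. Each of her $T$ steps draws a fresh batch containing exactly a fraction $\gamma\approx1/\sqrt T$ of the records. She clips gradients to norm one and adds noise of standard deviation $2$ to their sum. The certificate must cover the replacement of any one record.

For large $T$, the standard analysis of this procedure gives a Gaussian privacy parameter of $1.71$ [2]. If she instead runs a Poisson accountant with the noise halved, she gets $1.31$. The first number is known to be safe, and the second is attained by a particular pair of datasets. Where between them is the truth?

The difficulty is that three records matter in each step. Two are the versions of the replaced record. The third takes their place in the batch when they are not drawn, and we call it the *neutral* record. The two output laws are Gaussian mixtures that share this neutral component. Which position of the neutral component leaks the most depends on $\varepsilon$, so there is no single worst case to compose. Lebeda, Regehr, Kamath and Steinke [3] identified tight accounting in this setting as a gap in the theory.

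### A. What the results say

*(1) The exact curve (Theorem 1).* The three gradients may be taken to form a non-obtuse triangle on a great circle of the clipping ball. A worst-case analyst chooses the triangle from one number, the privacy loss so far.

*(2) The integrated law (Theorem 2, Corollary 1).* After the privacy curve is integrated twice in $\varepsilon$, one degenerate triangle is worst at every threshold. This ordering survives adaptive composition. It turns the output of an ordinary Poisson accountant into a valid certificate for fixed-size batches.

*(3) Strict gaps (Theorem 3).* Halving the noise in a Poisson accountant, with no further correction, is invalid for every $T\ge2$. Even switching adaptively between its two directions can miss the worst case.

*(4) Long runs (Theorem 4).* The correction vanishes in the central limit. The engineer's limiting parameter is $1.31$.

### B. Contributions

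- A tight accountant for the composed Gaussian mechanism with fixed-size batches under replacement, with a matching attack in dimension two.
- A comparison inequality for Gaussian mixtures with a common component, valid at every mixture weight and noise level.
- Proofs that the half-noise Poisson accountant is too optimistic, and that dominating-pair accountants remain too pessimistic in the limit.

## II. Related Work

### A. Numerical privacy accounting

Privacy-loss accountants compute the curve of a product of fixed pairs of distributions to arbitrary precision [4], [5]. Zhu, Dong and Wang [6] justify this for adaptive mechanisms through *dominating pairs*, whose curves bound the one-step curve at every real $\varepsilon$. For the Poisson-sampled Gaussian mechanism, adding and removing a record each have a dominating pair realized by actual datasets. Accounting is therefore tight in that case [3], [6].

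### B. Fixed-size batches under replacement

The one-step curve is known [7], [6]. Dong, Roth and Su [2] compose the corresponding trade-off function and derive its central limit. Rényi upper bounds are due to Wang, Balle and Kasiviswanathan [8], and were improved by Birrell et al. [9]. Lebeda et al. [3, Secs. 7–8] show, for Laplace noise, that several pairs of datasets can matter under composition. They also implement a dominating-pair accountant for Gaussian noise and find that it does not generally beat the Rényi accountant. These works do not determine the composed curve.

### C. Mathematical foundations

Our coupling of batches is standard [7], [8]. The use of a recursion for adaptive composition follows Dong, Durfee and Rogers [10], who treated bounded-range mechanisms and also found that adaptivity increases privacy loss. Mironov, Talwar and Zhang [11] used a reflection to compare the two directions of the sampled Gaussian mechanism, and one step of our proof extends that idea. Passing from truncated second moments to a log-concave tail envelope with constant $e^2/2$ is the method of Pinelis [12] and Bentkus [13]. The main new ingredient is Proposition 1, which makes that method applicable here.

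## III. Problem Setup and Preliminaries

### A. The mechanism

**Assumption 1 (Fixed-size batches).** A dataset has $n$ records and the batch size satisfies $1\le b<n$. At step $t$ an analyst, having seen all earlier outputs, measurably chooses a map $g_t$ from records to the Euclidean unit ball of $\mathbb R^d$. The mechanism releases
$$Y_t=\sum_{i\in\mathcal B_t}g_t(x_i)+\sigma Z_t .$$
The sets $\mathcal B_t$ are uniform $b$-subsets of $\{1,\dots,n\}$, the $Z_t$ are standard Gaussian, and all are independent. Neighbouring datasets differ in one entry.

Throughout, $\gamma=b/n$ and $\mu=2/\sigma$. We take the analyst to be deterministic. Upper bounds extend to randomized analysts by conditioning on their coins.

### B. Privacy curves

We identify distributions with their densities. For a pair $\mathcal E=(P,Q)$, let $L_{\mathcal E}=\log(P/Q)$, evaluated at a draw from $P$. The pair's curve is
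$$\delta_{\mathcal E}(\varepsilon)=\int(P-e^\varepsilon Q)_+=\mathbb E\,(1-e^{\varepsilon-L_{\mathcal E}})_+,\qquad\varepsilon\in\mathbb R.$$
Let $\delta_T(\varepsilon)$ be the supremum of this quantity over all pairs of $T$-step transcript laws under Assumption 1. The supremum ranges over dimensions, record spaces, analysts and neighbouring datasets. Thus $\delta_T(\varepsilon)$ is the smallest $\delta$ for which the mechanism is $(\varepsilon,\delta)$-differentially private.

We use two standard facts. First, if $\Psi$ is convex and positively homogeneous, then $\int\Psi(P,Q)$ is jointly convex in $(P,Q)$ and cannot increase under a common randomized post-processing. Second, $x_+=x+(-x)_+$ gives
$$\delta_{(P,Q)}(-\varepsilon)=1-e^{-\varepsilon}+e^{-\varepsilon}\delta_{(Q,P)}(\varepsilon).\tag{1}$$

### C. Notation

Subscripts $u$ below may be vectors or scalars.

| Symbol | Meaning |
|---|---|
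| $N_u$, $\Phi$ | the law $\mathcal N(u,I)$; the standard normal CDF |
| $M_u$ | the mixture $(1-\gamma)N_0+\gamma N_u$ |
| $R_u(z)$ | $M_u(z)/N_0(z)=1-\gamma+\gamma e^{\langle u,z\rangle-\lVert u\rVert^2/2}$ |
| $\mathcal E\otimes\mathcal G$ | the pair of product distributions |
| $\delta_T^{\rm rem}$, $\delta_T^{\rm add}$ | curves of $(M_\mu,N_0)^{\otimes T}$ and $(N_0,M_\mu)^{\otimes T}$ |

The last two curves are what a Poisson accountant computes at rate $\gamma$ and noise $\sigma/2$.

## IV. Theory

Complete proofs appear in Appendices A–D.

### A. Geometry: one step is a triangle

Write $e_A=(\cos A,\sin A)$ and $\Theta=\{(A,B):A,B\ge0,\ A+B\le\pi/2\}$. For $(A,B)\in\Theta$, set
$$u=\mu\cos A\;e_A,\qquad v=\mu\cos B\;e_{-B},\qquad w=(\mu,0).\tag{2}$$
The points $u$ and $v$ are orthogonal projections of $w$ onto two lines. Hence $0,u,v$ lie on the circle with diameter $[0,w]$. We call $(M_u,M_v)$ a *triangle pair*, and denote its loss by $L_{A,B}$.

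**Lemma 1 (Reduction to triangles).** The pair of output laws of any one step is a finite mixture, with common weights, of post-processed triangle pairs. Conversely, one fixed pair of neighbouring datasets realizes every triangle pair in dimension two, up to an invertible affine change of the output.

The corners $(0,\pi/2)$ and $(\pi/2,0)$ of $\Theta$ give the remove and add pairs.

### B. Composition: the exact curve

**Theorem 1 (Tight accounting).** Under Assumption 1, $\delta_0(\varepsilon)=(1-e^\varepsilon)_+$ and
$$\delta_T(\varepsilon)=\max_{(A,B)\in\Theta}\mathbb E\,\delta_{T-1}(\varepsilon-L_{A,B}).\tag{3}$$
For each $T$ and $\varepsilon$, the supremum defining $\delta_T(\varepsilon)$ is attained with $d=2$. Moreover, for any $\eta,\beta\in(0,1)$ one can compute $\hat\delta$ with
$$\delta_T(\varepsilon+\eta)-\beta\ \le\ \hat\delta\ \le\ \delta_T(\varepsilon-\eta)+\beta\tag{4}$$
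using $\mathrm{poly}(T,\mu,1/\eta,\log(1/\beta))$ arithmetic operations and evaluations of $\Phi$ and elementary functions.

The guarantee (4) has the same form as that of numerical Poisson accountants [5]. The cost is independent of $n$ and $d$, and is polylogarithmic in the tolerance on $\delta$.

### C. The integrated law

The maximizer in (3) changes with $\varepsilon$. Two integrations remove this dependence.

**Definition 1 (Integrated curve).** Put
$$J_{\mathcal E}(t)=\int_t^\infty(\varepsilon-t)\,\delta_{\mathcal E}(\varepsilon)\,d\varepsilon .$$
Write $\mathcal E\preceq\mathcal G$ if $J_{\mathcal E}(t)\le J_{\mathcal G}(t)$ for all real $t$. Let $J_T^{\rm rem}$ be the integrated curve of $\delta_T^{\rm rem}$.

**Proposition 1 (The diameter is worst).** Every triangle pair satisfies $(M_u,M_v)\preceq(M_\mu,N_0)$.

**Theorem 2 (Exact integrated law).** Every pair $\mathcal E$ of $T$-step transcript laws under Assumption 1 satisfies
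$$J_{\mathcal E}(t)\le J_T^{\rm rem}(t)\qquad\text{for all }t\in\mathbb R.$$
One nonadaptive analyst attains equality for all $t$ simultaneously.

By mixing over $t$, the same analyst maximizes $\int\omega(\varepsilon)\delta_{\mathcal E}(\varepsilon)\,d\varepsilon$ for every convex $\omega\ge0$ that tends to zero at $-\infty$. Exponential weights correspond to Rényi divergences. The weights $(\varepsilon-t)_+$ carry more information, because they ignore the part of the curve below $t$.

**Corollary 1 (A certificate from a Poisson accountant).** Let $m(c)=2c^{-2}\big(1+(c-1)e^c\big)$. For all $T$ and $\varepsilon$,
$$\delta_T^{\rm rem}(\varepsilon)\ \le\ \delta_T(\varepsilon)\ \le\ \inf_{c>0}\frac2{c^2}\,J_T^{\rm rem}\big(\varepsilon-\log m(c)\big).\tag{5}$$
If $\theta>0$ and $\delta_T^{\rm rem}(x)\le De^{-\theta(x-\varepsilon)}$ for all $x\ge\varepsilon-3/\theta$, then
$$\delta_T(\varepsilon)\le\min\Big\{\frac{e^2}2,\ \frac{2e^2}9e^{9/(8\theta)}\Big\}D.\tag{6}$$
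In particular, $\delta_T$ is everywhere at most $e^2/2$ times the least log-concave majorant of $\delta_T^{\rm rem}$.

The factor in (6) is always below $3.70$, and it tends to about $1.64$ as $\theta$ grows. It multiplies $\delta$ only and does not accumulate with $T$.

### D. Adaptivity: why a correction is needed

**Theorem 3 (Strict gaps).** Fix $\gamma\in(0,1)$.

(a) For every $\sigma>0$, $T\ge2$ and $\varepsilon\in\mathbb R$,
$$\delta_T(\varepsilon)>\max\{\delta_T^{\rm rem}(\varepsilon),\delta_T^{\rm add}(\varepsilon)\}.$$

(b) For $T=2$, $\varepsilon=0$ and all sufficiently small $\sigma$, neither the remove corner nor the add corner attains the maximum in (3).

Part (a) shows that Theorem 2 fails without integration. Part (b) shows that $\Theta$ cannot be replaced by its two familiar corners.

### E. Long runs: the exact Gaussian limit

**Theorem 4 (Central limit).** Fix $\sigma$, and let $T\to\infty$ with $\gamma\sqrt T\to\lambda\in(0,\infty)$. For every $\varepsilon$,
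$$\delta_T(\varepsilon)\longrightarrow\Phi\Big(\frac\nu2-\frac\varepsilon\nu\Big)-e^\varepsilon\Phi\Big(-\frac\nu2-\frac\varepsilon\nu\Big),\qquad\nu=\lambda\sqrt{e^{\mu^2}-1}.$$

This is the limit known for Poisson sampling at noise $\sigma/2$ [14].

For comparison, any one-step dominating pair must dominate both the remove and the add pair. The best such choice is the subsampled trade-off function of Dong, Roth and Su [2]. They show that its $T$-fold composition has a Gaussian limit with parameter
$$\nu_{\rm dom}=\lambda\sqrt{2\big(e^{\mu^2}\Phi(3\mu/2)+3\Phi(-\mu/2)-2\big)}.$$
At $\sigma=2$ and $\lambda=1$, the two parameters are $\nu\approx1.31$ and $\nu_{\rm dom}\approx1.71$. As $\sigma\to0$, the ratio $\nu_{\rm dom}/\nu$ tends to $\sqrt2$.

## V. Discussion

### A. Guidelines for accounting

*(1) Integrate before reporting.* Run a Poisson accountant in the remove direction at noise $\sigma/2$, and report the right side of (5). The left side shows how much could still be gained.

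*(2) Use the recursion when that gap matters.* Theorem 1 closes it to any desired tolerance.

*(3) Audit adaptively.* By Theorem 3, repeating the remove or the add configuration never attains the worst case over two or more steps.

### B. Limitations

*Cost.* The algorithm in Theorem 1 is polynomial, but we have neither optimized nor implemented it.

*The envelope.* Corollary 1 gives a constant factor relative to the log-concave majorant. We have not proved a universal constant factor relative to $\delta_T^{\rm rem}$ itself.

*Scope.* Tightness refers to adaptive composition with all outputs released. Restricted losses or hidden iterates may give stronger privacy. Batches obtained by shuffling once per epoch are not covered.

## VI. Conclusion

With fixed-size batches and record replacement, the worst case of the Gaussian mechanism is a policy for choosing inscribed triangles, and a scalar recursion gives its privacy curve. Over two or more steps, this curve lies strictly above the half-noise Poisson curve. No policy exceeds the Poisson curve after two integrations, however, and the two curves have the same central limit.

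## Appendix A. Proofs of Lemma 1 and Theorem 1

### A. Proof of Lemma 1

*Step 1 (three points).* Let the datasets $x,x'$ differ at index $1$. Draw a uniform $(b-1)$-subset $H$ of $\{2,\dots,n\}$, and then a uniform $j\in\{2,\dots,n\}\setminus H$. Take the batch to be $H\cup\{1\}$ with probability $\gamma$, and $H\cup\{j\}$ otherwise. This batch is uniform.

Condition on $(H,j)$, subtract the contribution of $H$, and divide by $\sigma$. The two output laws become
$$(1-\gamma)N_{a_0}+\gamma N_{a_1},\qquad(1-\gamma)N_{a_0}+\gamma N_{a_2},$$
where $a_0,a_1,a_2$ lie in the ball of radius $\mu/2$ about the origin.

*Step 2 (contractions).* If a matrix $C$ has operator norm at most one, the kernel $z\mapsto Cz+z_0+\mathcal N(0,I-CC^\top)$ sends $N_a$ to $N_{Ca+z_0}$. It therefore suffices to express $(a_0,a_1,a_2)$ as the image of some $(0,u,v)$ from (2) under an affine contraction. If two of the points coincide, one of the three corners of $\Theta$ does this. Assume now that they are distinct.

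If the triangle is obtuse or collinear, move the vertex opposite the longest side perpendicularly away from that side until its angle is right. Shrinking the perpendicular coordinate undoes this move and is a contraction. The new circumdiameter is the longest side, which is at most $\mu$.

If the triangle is already non-obtuse, its circumcentre is a convex combination $o=\sum_i\lambda_ia_i$. Its squared circumradius is then
$$\sum_i\lambda_i\|a_i-o\|^2\le\sum_i\lambda_i\|a_i\|^2\le\mu^2/4.$$

In either case, dilate until the circumdiameter is $\mu$. Write the angles at the vertices corresponding to $a_0,a_1,a_2$ as $A+B$, $\pi/2-B$ and $\pi/2-A$. Then $(A,B)\in\Theta$. By the law of sines, the triangle is congruent to $(0,u,v)$.

*Step 3 (realization).* Take $x=(1,0,\dots,0)$ and $x'=(2,0,\dots,0)$, with
$$g(0)=-\sigma w/2,\qquad g(1)=\sigma(u-w/2),\qquad g(2)=\sigma(v-w/2).$$
These are unit vectors. The variable $Y/\sigma+bw/2$ has law $M_u$ under $x$ and $M_v$ under $x'$. ∎

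### B. Proof of Theorem 1

Let $V_t$ be the solution of (3) with $V_0(\varepsilon)=(1-e^\varepsilon)_+$. By induction, $V_t$ is nonincreasing, $1$-Lipschitz and $[0,1]$-valued.

Put $\psi(y)=\log(1-\gamma+\gamma e^y)$. For independent $\xi\sim\mathrm{Bernoulli}(\gamma)$ and $Z\sim\mathcal N(0,I_2)$, we can represent the loss as
$$L_{A,B}=\psi\big(\langle u,Z+\xi u\rangle-\tfrac12\|u\|^2\big)-\psi\big(\langle v,Z+\xi u\rangle-\tfrac12\|v\|^2\big).\tag{7}$$
By bounded convergence, $\mathbb EV_{t-1}(\varepsilon-L_{A,B})$ is continuous in $(\varepsilon,A,B)$. Since $\Theta$ is compact, the maximum exists and the lexicographically first maximizer is Borel in $\varepsilon$.

*Upper bound.* For $p,q>0$, put $\Psi_t(p,q)=pV_t(\log(q/p))$. Then $\Psi_0(p,q)=(p-q)_+$ and
$$\Psi_t(p,q)=\max_\Theta\int\Psi_{t-1}(pM_u,qM_v).\tag{8}$$
Hence every $\Psi_t$ is convex and positively homogeneous.

We claim that all $t$-step transcript laws satisfy $\int(pP-qQ)_+\le\Psi_t(p,q)$. This is clear for $t=0$. Let $(P_1,Q_1)$ be the laws of the first output. Conditional on that output, the remaining steps form a $(t-1)$-step interaction on the same datasets. By induction,
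$$\int(pP-qQ)_+\le\int\Psi_{t-1}(pP_1,qQ_1).$$
Lemma 1, joint convexity and post-processing bound the right side by (8). Taking $(p,q)=(1,e^\varepsilon)$ gives $\delta_T\le V_T$.

*Attainment.* Use the datasets of Step 3 above. The analyst can compute the accumulated log likelihood ratio $\ell$ from the outputs. With $t$ steps left, she chooses the triangle maximizing $\mathbb EV_{t-1}(\varepsilon-\ell-L_{A,B})$. Backward induction shows that the resulting pair has curve value $V_T(\varepsilon)$ at $\varepsilon$. Thus $\delta_T=V_T$.

*Computation.* Put $h=\eta/T$ and $\rho=\sqrt{2\log(4T/\beta)}$. Then $Z$ leaves $[-\rho,\rho]^2$ with probability at most $\beta/T$. The function $\psi$ is $1$-Lipschitz and $\psi(0)=0$. So on this square, (7) is bounded by $\Gamma$ and is $\Gamma$-Lipschitz in $(A,B,Z)$, for some $\Gamma=O((1+\mu)(1+\mu+\rho))$.

Partition $\Theta$ and the square into grid cells of diameter at most $h/(4\Gamma)$, and choose one representative per cell. Define $\tilde L$ by evaluating (7) at the representatives and rounding to a multiple of $h/2$. Put $\tilde L=0$ outside the square. For every action in a given cell, $|\tilde L-L_{A,B}|\le h$ except with probability $\beta/T$.

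Run (3) with these finitely many losses, and call the result $\tilde V_t$. Since $V_t$ is nonincreasing and $[0,1]$-valued, induction gives
$$V_t(y+th)-t\beta/T\le\tilde V_t(y)\le V_t(y-th)+t\beta/T.$$
So $\hat\delta=\tilde V_T(\varepsilon)$ satisfies (4).

Each of the $T$ stages uses $O(T\Gamma/h)$ states in $\varepsilon+(h/2)\mathbb Z$, $O(\Gamma^2/h^2)$ actions and $O(\rho^2\Gamma^2/h^2)$ Gaussian cells. The cell probabilities are products of differences of $\Phi$. This gives the stated cost. ∎

## Appendix B. Proofs for Section IV-C

### A. A formula for two-stage observations

For a pair $\mathcal G$, put $S_{\mathcal G}(x)=\mathbb E(L_{\mathcal G}-x)_+$. The identity $y_+=(1-e^{-y})_++\int_0^\infty(1-e^{a-y})_+\,da$ gives
$$S_{\mathcal G}(x)=\delta_{\mathcal G}(x)+\int_x^\infty\delta_{\mathcal G}(\varepsilon)\,d\varepsilon.\tag{9}$$

Let $E$ be an independent standard exponential variable. Then $\delta_{\mathcal G}(\varepsilon)=\Pr(L_{\mathcal G}-E>\varepsilon)$. Using $\frac12(\ell-a)_+^2=\int_a^\infty(\ell-x)_+\,dx$ with $a=E+t$, we get
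$$J_{\mathcal G}(t)=\tfrac12\mathbb E(L_{\mathcal G}-E-t)_+^2=\int_{\mathbb R}(1-e^{t-x})_+S_{\mathcal G}(x)\,dx.$$

Suppose $\mathcal E$ consists of an observation $z$ with laws $(p,q)$, followed by an observation with conditional pair $\mathcal G_z$. The losses add, so
$$J_{\mathcal E}(t)=\int p(z)\,J_{\mathcal G_z}\Big(t-\log\frac{p(z)}{q(z)}\Big)dz.\tag{10}$$
Substituting the preceding formula gives
$$J_{\mathcal E}(t)=\int_{\mathbb R}\int\big(p(z)-e^{t-x}q(z)\big)_+\,S_{\mathcal G_z}(x)\,dz\,dx.\tag{11}$$
All integrands are nonnegative, which justifies the interchanges. By (10), the order $\preceq$ is preserved under products with a fixed pair. Also, any post-processing of $\mathcal E$ is $\preceq\mathcal E$.

Now let $s\ge0$ and $h\in\mathbb R$. Under $M_{(s,h)}$, the first coordinate $z$ has law $M_s$. Given $z$, the second coordinate has law $(1-\pi)N_0+\pi N_h$, where
$$\pi=\pi_s(z)=1-\frac{1-\gamma}{R_s(z)}$$
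is nondecreasing in $z$. Let $S_{s,h}(z,x)$ denote $S_{\mathcal G}(x)$ for $\mathcal G=((1-\pi)N_0+\pi N_h,\,N_0)$.

We can lower $\pi$ by post-processing: with a suitable probability, replace the observation by a fresh draw from $N_0$. Hence (9) shows that
$$z\mapsto S_{s,h}(z,x)\ \text{ is nonnegative and nondecreasing, for every }x.\tag{12}$$

### B. Proof of Proposition 1

Put
$$k=\|u\|=\mu\cos A,\qquad r=\|v\|=\mu\cos B,\qquad s=\langle u,e_{-B}\rangle=\mu\cos A\cos(A+B).$$
Since $(A,B)\in\Theta$, we have $0\le s\le r$. With $\mathcal K=(M_k,N_0)$, we prove the four comparisons in the chain
$$(M_u,M_v)\ \preceq\ \mathcal K\otimes(M_s,M_r)\ \preceq\ \mathcal K\otimes(M_r,M_s)\ \preceq\ \mathcal K\otimes(M_w,M_u)\ \preceq\ (M_w,N_0).$$
The last pair has the same curve as $(M_\mu,N_0)$. All these losses grow at most linearly in a Gaussian vector, so every $J$ below is finite.

*Step 1 (separating the two coordinates).* Choose orthonormal coordinates in which $v=(r,0)$ and $u=(s,h)$. The pair $(M_u,M_v)$ has first stage $(M_s,M_r)$, and its second stage contributes $S_{s,h}(z,x)$ to (11).

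The pair $\mathcal K$ has the same curve as $(M_{(s,h)},N_0)$. We may therefore view $\mathcal K\otimes(M_s,M_r)$ as a first stage $(z,z')$ with laws $(M_s\otimes M_s,\ N_0\otimes M_r)$, followed by the same second stage, which depends only on $z$.

By (12), $S_{s,h}(\cdot,x)$ is an integral of indicators of upper intervals $U\subseteq\mathbb R$. By (11), it suffices to prove, for each such $U$ and each $K>0$, that
$$\int_U(M_s-KM_r)_+\ \le\ \iint_{U\times\mathbb R}\big(M_s(z)M_s(z')-KN_0(z)M_r(z')\big)_+\,dz\,dz'.\tag{13}$$

Let $F=\{z\in U:M_s(z)>KM_r(z)\}$, and consider the disjoint union
$$\tilde F=(U\times F)\cup(F\times U^c)\subseteq U\times\mathbb R.$$
Its mass under the first law is
$$(M_s\otimes M_s)(\tilde F)=M_s(U)M_s(F)+M_s(F)M_s(U^c)=M_s(F).$$
Every point of $F$ lies above every point of $U^c$, and $R_r$ is nondecreasing. Therefore $N_0(F)M_r(U^c)\le M_r(F)N_0(U^c)$, which gives
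$$(N_0\otimes M_r)(\tilde F)=N_0(U)M_r(F)+N_0(F)M_r(U^c)\le M_r(F).$$
So the right side of (13) is at least $M_s(F)-KM_r(F)$, which is the left side.

*Step 2 (reflection).* Let $\Delta=\delta_{(M_r,M_s)}-\delta_{(M_s,M_r)}$. For $K=e^\varepsilon\ge1$,
$$\delta_{(M_s,M_r)}(\varepsilon)=\int\big(\gamma N_s-K\gamma N_r-(K-1)(1-\gamma)N_0\big)_+.$$
The integrand can be positive only where $N_s>N_r$, and hence only where $z<(s+r)/2$. There $N_0(z)\ge N_{s+r}(z)$. So replacing $N_0$ by $N_{s+r}$ cannot decrease the integral. After this replacement, the substitution $z\mapsto s+r-z$ turns the integral into $\delta_{(M_r,M_s)}(\varepsilon)$.

Thus $\Delta(\varepsilon)\ge0$ for $\varepsilon\ge0$. By (1), $\Delta(-\varepsilon)=-e^{-\varepsilon}\Delta(\varepsilon)$. Consequently
$$J_{(M_r,M_s)}(t)-J_{(M_s,M_r)}(t)=\int_0^\infty\Delta(\varepsilon)\big[(\varepsilon-t)_+-e^{-\varepsilon}(-\varepsilon-t)_+\big]d\varepsilon\ge0.$$
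Taking the product with $\mathcal K$ gives the second comparison.

*Step 3 (projection).* We have $\langle w,e_{-B}\rangle=r$ and $\langle u,e_{-B}\rangle=s$. Projection onto $e_{-B}$ therefore maps $(M_w,M_u)$ to $(M_r,M_s)$. This gives the third comparison.

*Step 4 (recombining the coordinates).* Since $u$ is the projection of $w$ onto $e_A$, there are orthonormal coordinates in which $u=(k,0)$ and $w=(k,h')$. Fix $t$ and $x$, and put
$$f_1(z)=\big(1-e^{t-x}/R_k(z)\big)_+,\qquad f_2(z)=S_{k,h'}(z,x).$$
Both functions are nondecreasing.

For $(M_w,N_0)$, the inner integral in (11) is $\mathbb E_{M_k}[f_1f_2]$. The pair $\mathcal K\otimes(M_w,M_u)$ has first stage $(z,z')$ with laws $(M_k\otimes M_k,\ N_0\otimes M_k)$, and its second stage depends only on $z'$. Its inner integral is therefore $\mathbb E_{M_k}[f_1]\,\mathbb E_{M_k}[f_2]$. The former exceeds the latter by
$$\tfrac12\mathbb E\big[(f_1(z)-f_1(z'))(f_2(z)-f_2(z'))\big]\ge0,$$
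where $z,z'$ are independent with law $M_k$. Integrating over $x$ gives the fourth comparison. ∎

### C. Proof of Theorem 2

We use induction on $T$, the case $T=0$ being trivial. Let $\mathcal E_1$ be the pair of laws of the first output. Lemma 1, joint convexity and Proposition 1 give $\mathcal E_1\preceq(M_\mu,N_0)$.

Conditional on any first output, the remaining pair is $\preceq(M_\mu,N_0)^{\otimes(T-1)}$ by induction. By (10),
$$\mathcal E\ \preceq\ \mathcal E_1\otimes(M_\mu,N_0)^{\otimes(T-1)}\ \preceq\ (M_\mu,N_0)^{\otimes T}.$$
The analyst who always plays the remove corner attains equality. ∎

### D. Proof of Corollary 1

The same analyst gives the lower bound in (5). For the upper bound, let $Y$ have density $2y/c^2$ on $[0,c]$, so that $\mathbb Ee^Y=m(c)$. The map $K\mapsto\int(P-KQ)_+$ is convex. Jensen's inequality therefore gives, for every transcript pair $\mathcal E$,
$$\delta_{\mathcal E}(t+\log m(c))\le\mathbb E\,\delta_{\mathcal E}(t+Y)\le2c^{-2}J_{\mathcal E}(t)\le2c^{-2}J_T^{\rm rem}(t).$$
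This proves (5).

For (6), take $c\le3/\theta$. Since $m(c)\le e^c$, the exponential bound applies on $[\varepsilon-\log m(c),\infty)$. Integrating it in (5) gives
$$\delta_T(\varepsilon)\le\frac{2\,m(c)^\theta}{(c\theta)^2}\,D.$$
The choice $c=2/\theta$ gives the constant $e^2/2$. Hoeffding's lemma gives $\log m(c)\le2c/3+c^2/8$, and the choice $c=3/\theta$ then gives the other constant.

Finally, take a supporting line at $\varepsilon$ to the logarithm of the least log-concave majorant. Its slope is nonpositive, because $\delta_T^{\rm rem}(x)\to1$ as $x\to-\infty$. If the slope is negative, apply (6). If it is zero, the majorant is at least one at $\varepsilon$ and the claim is trivial. ∎

## Appendix C. Proof of Theorem 3

For $K=e^x\ge1$, put $\kappa=(K-1)(1-\gamma)/\gamma$. Expanding the mixtures, and reflecting about $\mu/2$ in the first formula, gives
$$\delta_1^{\rm rem}(x)=\gamma\!\int(N_0-KN_\mu-\kappa N_\mu)_+,\qquad\delta_1^{\rm add}(x)=\gamma\!\int(N_0-KN_\mu-\kappa N_0)_+.\tag{14}$$

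*Part (a).* Let $x>0$. Wherever either integrand is positive, $N_0>N_\mu$, so the first integrand is strictly larger there. The first is positive on a half-line. Hence $\delta_1^{\rm rem}(x)>\delta_1^{\rm add}(x)$ for $x>0$. By (1), the strict inequality reverses for $x<0$.

Play the remove corner for $T-1$ steps. The accumulated loss $\ell$ is unbounded above, so $\varepsilon-\ell<0$ with positive probability. On this event play the add corner last, and otherwise play the remove corner. This strictly exceeds $\delta_T^{\rm rem}(\varepsilon)$.

Similarly, the loss after $T-1$ add steps is unbounded below. Switching to the remove corner when $\varepsilon-\ell>0$ strictly exceeds $\delta_T^{\rm add}(\varepsilon)$.

*Part (b), the last step.* For a triangle pair and $K\ge1$, we have $M_u-KM_v=\gamma(N_u-KN_v-\kappa N_0)$. The bracket is a convex combination of $N_u-(K+\kappa)N_v$ and $N_u-(K+\kappa)N_0$. Both mean separations are at most $\mu$. So (14) recovers the known identity $\delta_1(x)=\delta_1^{\rm rem}(x)$ for $x\ge0$.

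Define $X(a,a')=\int\min(aN_\mu,a'N_0)$. The function
$$p-\Psi_1(p,q)=\min_\Theta\int\min(pM_u,qM_v)$$
is symmetric in $(p,q)$. For $p\le q$ the remove corner is optimal, so it equals $(1-\gamma)p+X(\gamma p,\ q-(1-\gamma)p)$.

Suppose the first step has pair $(P,Q)$ and the second is played optimally. Write $G=\min(P,Q)$. One minus the resulting curve value at $\varepsilon=0$ is
$$(1-\gamma)\int G+\int X\big(\gamma G,\ \gamma G+|P-Q|\big).\tag{15}$$

For a standard normal $Z$,
$$X(a,a')=\sqrt{aa'}\,e^{-\mu^2/8}\,\mathbb E\exp\big(-\tfrac12|\mu Z+\log(a/a')|\big).$$
A convolution of symmetric unimodal functions peaks at zero, so $X(a,a')\le\sqrt{aa'}X(1,1)$. For fixed $a,a'>0$, the last expectation multiplied by $\mu$ tends to $4/\sqrt{2\pi}$ by dominated convergence. Hence $X(a,a')/X(1,1)\to\sqrt{aa'}$ as $\mu\to\infty$.

*Part (b), the first step.* Compare the remove pair with $(M_{\mu/2},M_{-\mu/2})$. The latter is realized by gradients $\pm1$ and a neutral gradient $0$. Both pairs have $\int G=1-\gamma+\gamma X(1,1)$, so their first terms in (15) agree.

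For the symmetric pair, $G\le N_0$ and $|P-Q|\le N_{\mu/2}+N_{-\mu/2}$. Thus $\int\sqrt{G|P-Q|}\le2e^{-\mu^2/32}$. Its second term is at most
$$X(1,1)\Big(\gamma\int G+\sqrt\gamma\int\sqrt{G|P-Q|}\Big)=X(1,1)\big(\gamma(1-\gamma)+o(1)\big).$$

For the remove pair, $Q=N_0$ and $P/Q\to1-\gamma$ uniformly on $z\le\mu/4$. This set has $N_0$-mass tending to one. Since $X$ is monotone and homogeneous, the second term is at least
$$X(1,1)\big(\gamma\sqrt{(1-\gamma)(2-\gamma)}-o(1)\big).$$
This is strictly larger for large $\mu$, so the remove pair is suboptimal. Expression (15) is symmetric in $P$ and $Q$, so the add pair is suboptimal too. ∎

## Appendix D. Proof of Theorem 4

We use Lindeberg's replacement method. We may assume $\gamma\le1/2$.

*Step 1 (one-step moments).* For a triangle pair, let $\Lambda=M_u/M_v$, with expectations taken under $M_v$. Then $\mathbb E\Lambda=1$ and
$$\mathbb E\Lambda^2=2\int e^x\delta_{(M_u,M_v)}(x)\,dx=2\int e^tJ_{(M_u,M_v)}(t)\,dt.$$
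Proposition 1 gives
$$\mathbb E(\Lambda-1)^2\le\chi:=\gamma^2(e^{\mu^2}-1),$$
with equality at the remove corner. Since $M_v\ge(1-\gamma)N_0$,
$$\mathbb E|\Lambda-1|^3\le\frac{\gamma^3}{(1-\gamma)^2}\int\frac{N_u^3+N_v^3}{N_0^2}\le8e^{3\mu^2}\gamma^3.$$

*Step 2 (a smooth payoff).* Fix $K=e^\varepsilon$ and $\tau_0>0$. For $\tau\ge\tau_0$ and $x>0$, put
$$U_\tau(x)=\mathbb E\big(xe^{\sqrt\tau Z-\tau/2}-K\big)_+.$$
Direct differentiation gives
$$U_\tau'(x)=\Phi\Big(\frac{\log(x/K)+\tau/2}{\sqrt\tau}\Big),\qquad\partial_\tau U_\tau=\tfrac12x^2U_\tau''\ge0.$$
These formulas show that $U_\tau'$, $xU_\tau''$, $x^2U_\tau'''$ and $x^{-1}\partial_\tau^2U_\tau$ are bounded uniformly in $x>0$ and $\tau\ge\tau_0$.

Below, $C$ denotes constants depending only on $\tau_0$ and $\mu$. For all $y>0$,
$$\Big|U_\tau(xy)-U_\tau(x)-xU_\tau'(x)(y-1)-\tfrac12x^2U_\tau''(x)(y-1)^2\Big|\le Cx|y-1|^3.$$
For $y\ge1/2$ this is Taylor's theorem. For $y<1/2$ every term on the left is $O(x)$, while $|y-1|^3\ge1/8$.

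Taking $y=\Lambda$ and using Step 1 gives
$$\mathbb EU_\tau(x\Lambda)\le U_{\tau+\chi}(x)+C\gamma^3x$$
for every triangle. At the remove corner we also have $\mathbb EU_\tau(x\Lambda)\ge U_{\tau+\chi}(x)-C\gamma^3x$.

*Step 3 (iteration).* Put $W_t(x)=\Psi_t(x,K)$. By (8) and homogeneity, $W_t(x)=\max_\Theta\mathbb EW_{t-1}(x\Lambda)$. At the start,
$$0\le U_{\tau_0}(x)-W_0(x)\le x\big(2\Phi(\sqrt{\tau_0}/2)-1\big)\le\sqrt{\tau_0}\,x.$$
Using $\mathbb E\Lambda=1$, induction on $t$ gives
$$|W_t(x)-U_{\tau_0+t\chi}(x)|\le(\sqrt{\tau_0}+Ct\gamma^3)\,x.$$

Now $\delta_T(\varepsilon)=W_T(1)$, $T\chi\to\nu^2$ and $T\gamma^3\to0$. Let $T\to\infty$ and then $\tau_0\to0$. We obtain $\delta_T(\varepsilon)\to U_{\nu^2}(1)$, which is the stated Gaussian curve. ∎
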